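# Concentration inequalities for randomized empirical processes with the empirical variance

Claude

*Autonomous unpublished manuscript*

Let $Z$ be the supremum of an empirical process of independent observations, randomized by independent standard Gaussian multipliers. Given the sample, $Z$ satisfies the Gaussian concentration inequality around its conditional mean, with the empirical weak variance as variance factor. We prove that, for right deviations, the conditional mean can be replaced by the unconditional mean with no loss in the constants. Only integrability is assumed. For uniformly bounded classes, we also find the exact upper bound on the Laplace transform, at positive arguments, in terms of the expected empirical variance. Both results have counterparts for integrable symmetric multipliers, with another variance factor. We give applications to convex Lipschitz functions of Gaussian mixtures and to weighted empirical distribution functions, and a refinement in terms of intrinsic volumes.

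*Keywords:* concentration inequalities; Gaussian multipliers; infimum convolution; self-normalization; suprema of empirical processes; Wills functional

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space, not necessarily identically distributed. Let $\mathcal F$ be a nonempty countable class of measurable real functions such that every $f(X_k)$ is integrable. Let $g_1,\dots,g_n$ be independent standard Gaussian variables, independent of the sample $X=(X_1,\dots,X_n)$. Set

$$S(f):=\sum_{k=1}^n g_kf(X_k),\qquad V(f):=\sum_{k=1}^n f^2(X_k),\qquad Z:=\sup_{f\in\mathcal F}S(f),\qquad V:=\sup_{f\in\mathcal F}V(f).\tag{1.1}$$

We always assume that $\mathbb E[Z]<\infty$.

Two kinds of bounds are available for the right deviations of $Z$. Marchina [11, Section 7] treats $Z$ as a separately convex function of the vectors $(g_kf(X_k))_{f\in\mathcal F}$. If $-G\le f\le H$ for nonnegative square integrable envelopes $G$ and $H$, he proves that for all real $t$,

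$$\mathbb E[(Z-\mathbb E[Z]-t)_+^2]\le \mathbb E\Big[\Big(\sum_{k=1}^n g_k(G+H)(X_k)-t\Big)_+^2\Big].\tag{1.2}$$

The centering is deterministic, but the supremum over $\mathcal F$ has moved inside the sum, so the variance factor can be far larger than $V$.

One can instead freeze the sample. The inequality of Tsirelson [19] and Vitale [20], which refines Gaussian concentration, then gives for $\lambda\ge0$

$$\mathbb E\Big[\exp\sup_{f\in\mathcal F}\Big(\lambda S(f)-\frac{\lambda^2}2V(f)\Big)\,\Big|\,X\Big]\le\exp\big(\lambda\,\mathbb E[Z\mid X]\big).\tag{1.3}$$

Now the variance factor is the right one, but the centering is random.

Can one have the centering of (1.2) together with the variance factor of (1.3)? The variable $\mathbb E[Z\mid X]$ can fluctuate on the scale $\sqrt V$, so bounding its deviations separately spoils the constant. We show that the answer is nevertheless yes, with the constant unchanged.

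From [11] we take the idea of comparing $Z$ with its value when one argument is set to zero. As a function of $g_k$, the supremum is convex, and its value at $g_k=0$ does not depend on $X_k$. We prove an infimum-convolution inequality for convex functions with a prescribed value at zero, whose right-hand side is *affine* in the function. Unlike (1.3), it can be integrated with respect to $X_k$ and then tensorized.

Concerning other results centered at $\mathbb E[Z]$, the sharp forms of Talagrand's inequality, such as that of Klein and Rio [9], require bounded summands and so exclude Gaussian multipliers. Adamczak [1] allows unbounded summands. His bound with a nearly optimal Gaussian term is centered at $(1+\eta)\mathbb E[Z]$. It also involves an Orlicz norm of the largest summand, which can be of order $\sqrt{\log n}$ even for a bounded class. Panchenko [15] and Samson [16] use random variance factors built from the differences between the summands and independent copies of them. For a single function, the leading deviation term of [15] is twice the Gaussian one. The infimum-convolution approach of [16], which goes back to Maurey [12], is the closest to ours. To our knowledge, (1.3) has not previously been obtained with the unconditional mean.

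Throughout, $g$ is a standard Gaussian variable, $u_+:=\max(u,0)$, and

$$\phi(u):=e^u-1-u,\qquad \kappa(\lambda):=\mathbb E[\phi(\lambda|g|)].$$

Section 2 contains the main results, and Section 3 turns them into tail bounds. Section 4 states the comparison inequalities on which they rest. Sections 5, 6 and 7 deal with Gaussian mixtures, weighted empirical distribution functions and intrinsic volumes. The results of Sections 2 and 4 are proved in Section 8.

## 2. Main results

**Theorem 2.1.** *With the notation (1.1), for any $\lambda\ge0$,*

$$\mathbb E\Big[\exp\sup_{f\in\mathcal F}\Big(\lambda S(f)-\frac{\lambda^2}2V(f)\Big)\Big]\le\exp\big(\lambda\,\mathbb E[Z]\big).\tag{2.1}$$

**Remark 2.2.** Equality holds if $\mathcal F$ has one element. If $V\le1$, then (2.1) gives $\mathbb P(Z\ge\mathbb E[Z]+x)\le e^{-x^2/2}$ for $x>0$.

The same bound is false on the left. Take $n=1$, let $X_1$ be uniform on $\{-1,1\}$, and let $\mathcal F$ consist of the constant $1$ and the identity. Then $V=1$ and $m:=\mathbb E[Z]=\mathbb E[|g|]/2>0$. Hence $\mathbb P(Z\le m-x)\ge\frac12\mathbb P(g\ge x-m)$, which exceeds $e^{-x^2/2}$ for large $x$.

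For bounded classes, $V$ can be replaced by its mean, and the resulting extremal problem has an exact solution.

**Theorem 2.3.** *Assume that $|f|\le1$ for all $f\in\mathcal F$, and set $v:=\mathbb E[V]$. Then for any $\lambda\ge0$,*

$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le v\,\kappa(\lambda).\tag{2.2}$$

*For every $v>0$ and $\lambda\ge0$, the right-hand side is the supremum of the left-hand side over all $n$, all independent samples and all such classes with $\mathbb E[V]=v$.*

We turn to general multipliers. Taking Rademacher multipliers in the next statement covers sums of arbitrary independent symmetric processes with integrable coordinates.

**Theorem 2.4.** *Let $Y_1,\dots,Y_n$ be independent, symmetric and integrable real random variables, independent of $X$. Set*

$$\tilde S(f):=\sum_{k=1}^nY_kf(X_k),\qquad \tilde V(f):=2\sum_{k=1}^n\big(Y_kf(X_k)\big)_+^2,\qquad \tilde Z:=\sup_{f\in\mathcal F}\tilde S(f),$$

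*and assume that $\mathbb E[\tilde Z]<\infty$. Then for any $\lambda\ge0$,*

$$\mathbb E\Big[\exp\sup_{f\in\mathcal F}\Big(\lambda \tilde S(f)-\frac{\lambda^2}2\tilde V(f)\Big)\Big]\le\exp\big(\lambda\,\mathbb E[\tilde Z]\big).\tag{2.3}$$

*If moreover $|Y_kf(X_k)|\le1$ almost surely for all $k$ and $f$, then*

$$\log\mathbb E\big[e^{\lambda(\tilde Z-\mathbb E[\tilde Z])}\big]\le(\cosh\lambda-1)\,\mathbb E\Big[\sup_{f\in\mathcal F}\tilde V(f)\Big].\tag{2.4}$$

**Remark 2.5.** By symmetry, $\mathbb E[\tilde V(f)]=\mathbb E[\tilde S(f)^2]$. An expansion at $\lambda=0$, for one function and bounded summands, therefore shows that the factor $2$ in $\tilde V(f)$ cannot be lowered.

**Remark 2.6.** Inequalities (2.1)–(2.4) remain true if a deterministic real number $c(f)$ is added to $S(f)$ and $\tilde S(f)$, also in the definitions of $Z$ and $\tilde Z$. The variance factors are unchanged. We prove them in this form.

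These results concern exponential moments. We do not obtain a comparison of truncated second moments, as in (1.2), with the weak variance.

## 3. Deviation inequalities from the exponential bounds

The passage to tail bounds is standard. For (ii) below we use the method of mixtures, as in de la Peña, Klass and Lai [6].

**Corollary 3.1.** *Let $x$ and $s$ be positive reals.*

(i) *One has $\mathbb P(Z\ge\mathbb E[Z]+x,\ V\le s)\le\exp(-x^2/(2s))$.*

(ii) *With probability at least $1-e^{-x}$, simultaneously for all $f\in\mathcal F$,*

$$S(f)\le\mathbb E[Z]+\sqrt{(V(f)+s)\big(2x+\log(1+V(f)/s)\big)}.$$

(iii) *If $|f|\le b$ for all $f\in\mathcal F$ and $\mathbb E[V]\le v$, then, with $c_0:=\frac23\sqrt{2/\pi}<0.532$,*

$$\operatorname{Var}(Z)\le v\qquad\text{and}\qquad\mathbb P\big(Z>\mathbb E[Z]+\sqrt{2vx}+c_0bx\big)\le e^{-x}.$$

**Remark 3.2.** For one function, (ii) is the classical self-normalized bound. Making it uniform over $\mathcal F$ thus costs only the additive term $\mathbb E[Z]$. By (2.3), parts (i) and (ii) also hold for $\tilde S$, $\tilde V$ and $\tilde Z$.

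**Proof of Corollary 3.1.** Set $M_\lambda:=\sup_f\exp\big(\lambda(S(f)-\mathbb E[Z])-\lambda^2V(f)/2\big)$, so that $\mathbb E[M_\lambda]\le1$. Markov's inequality with $\lambda=x/s$ gives (i).

Next, $M:=\sqrt{2s/\pi}\int_0^\infty M_\lambda e^{-s\lambda^2/2}d\lambda$ has mean at most $1$. Let $f$ be such that $a:=S(f)-\mathbb E[Z]\ge0$, and put $w:=V(f)+s$. Integrating over $\lambda\ge a/w$ only, we get $M\ge\sqrt{s/w}\,e^{a^2/(2w)}$. Hence the inequality in (ii) holds for all $f$ on the event $\{M<e^x\}$.

For (iii), we may take $b=1$ by homogeneity. Since $|Z|\le\sum_k|g_k|$, we can expand (2.2) at $\lambda=0$, which gives the variance bound. Write $\kappa(\lambda)=\sum_{j\ge2}u_j\lambda^j$ with $u_j=\mathbb E[|g|^j]/j!$. Then $u_2=1/2$, $u_3=c_0/2$ and $u_{j+2}=u_j/(j+2)\le c_0^2u_j$. Thus $\kappa(\lambda)\le\lambda^2/(2(1-c_0\lambda))$ on $[0,1/c_0)$. The sub-gamma tail bound [3, Section 2.4] concludes the proof. $\square$

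## 4. Comparison inequalities for one summand

Fix $d\ge1$. Real functions act on vectors of $\mathbb R^d$ coordinatewise, and $\mathbf 1:=(1,\dots,1)$.

**Definition 4.1.** Let $\mathcal M$ be the class of convex functions $\Psi:\mathbb R^d\to\mathbb R$ which are nondecreasing in each coordinate and satisfy $\Psi(u+t\mathbf 1)=\Psi(u)+t$ for all $u$ and all real $t$. For random vectors $A$ and $B$, with $B$ integrable, we write $A\lhd B$ if

$$\log\mathbb E[e^{\Psi(A)}]\le\mathbb E[\Psi(B)]\qquad\text{for all }\Psi\in\mathcal M.$$

The basic example is $\Psi(u)=\max_i(c_i+u_i)$. Every $\Psi\in\mathcal M$ is $1$-Lipschitz for the supremum norm, and its subgradients are probability vectors. The next lemma is a version of the usual tensorization of infimum-convolution inequalities [12, 16].

**Lemma 4.2.** *Let $A_1,\dots,A_n$ be independent, and let $B_1,\dots,B_n$ be independent and integrable. If $A_k\lhd B_k$ for every $k$, then $\sum_kA_k\lhd\sum_kB_k$.*

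Our main tool is the following inequality.

**Lemma 4.3.** *Let $h:\mathbb R\to\mathbb R$ be convex and Lipschitz with $h(0)=0$. Set $Qh(y):=\inf_z\{h(z)+(y-z)^2/2\}$. Then*

$$\mathbb E[e^{Qh(g)}]\le1+\mathbb E[h(g)].\tag{4.1}$$

**Remark 4.4.** With $\exp\mathbb E[h(g)]$ on the right, this is the dual form, due to Bobkov and Götze [2], of Talagrand's transportation inequality [18]. Our proof starts from the same kind of monotone change of variables as in [18]. Equality holds in (4.1) for every function $h(y)=\max(ay,by)$.

The bounded case relies on a nonlinear Hardy inequality.

**Lemma 4.5.** *Let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $h(0)=0$. Then for any $\lambda\ge0$,*

$$\mathbb E[\phi(\lambda h(g))]\le\kappa(\lambda)\,\mathbb E[h'(g)^2].\tag{4.2}$$

**Proposition 4.6.** *Let $W$ be an integrable random vector in $\mathbb R^d$, independent of $g$, and let $\lambda>0$.*

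(i) *One has $gW-W^2/2\lhd gW$.*

(ii) *If $W\in[-1,1]^d$, then $\lambda gW\lhd\lambda gW+\kappa(\lambda)W^2$.*

(iii) *If $W$ is symmetric, then $W-W_+^2\lhd W$.*

(iv) *If $W$ is symmetric and $W\in[-1,1]^d$, then $\lambda W\lhd\lambda W+2(\cosh\lambda-1)W_+^2$.*

## 5. Convex Lipschitz functions of Gaussian mixtures

In this section, $X_1,\dots,X_n$ are independent and take values in the unit ball of a separable Banach space $(E,\|\cdot\|)$.

**Proposition 5.1.** *Let $F:E^n\to\mathbb R$ be jointly convex, with $|F(x)-F(y)|^2\le\sum_k\|x_k-y_k\|^2$. Set $Z:=F(g_1X_1,\dots,g_nX_n)$. Then for all $\lambda,x\ge0$,*

$$\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le e^{\lambda^2/2}\qquad\text{and}\qquad\mathbb P(Z\ge\mathbb E[Z]+x)\le e^{-x^2/2}.$$

**Example 5.2.** Let $\Gamma=(g_{ij}X_{ij})$ be a sparse Gaussian matrix, where the $X_{ij}$ are independent Bernoulli variables with arbitrary parameters. For every size and sparsity, its operator norm satisfies

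$$\mathbb P\big(\|\Gamma\|\ge\mathbb E[\|\Gamma\|]+x\big)\le e^{-x^2/2}.$$

**Remark 5.3.** This does not follow from Gaussian concentration by contraction. Let $X_1$ be Bernoulli with parameter $p\in(0,1)$, and define $s>0$ by $\mathbb P(g>s)=p/2$. If $g_1X_1$ had the law of a $1$-Lipschitz function of a standard Gaussian vector, isoperimetry would give $p\,\mathbb P(g>t)\le\mathbb P(g>s+t)$ for all $t>0$. This fails for large $t$.

Nor does it follow from the sub-Gaussian tails of the coordinates, which do not imply dimension-free convex concentration (see Huang and Tikhomirov [8]). The laws on the real line with that property are characterized, up to universal constants, by Gozlan et al. [7].

**Proof of Proposition 5.1.** Take a subgradient of $F$ at each point of a countable dense subset of $E^n$. This gives $F(x)=\sup_i\{c_i+\sum_k\ell_{i,k}(x_k)\}$, where $\ell_{i,k}\in E^*$ and $\sum_k\|\ell_{i,k}\|^2\le1$. Apply Theorem 2.1 and Remark 2.6 to the sample $(k,X_k)_{k\le n}$ and the functions $f_i(k,x):=\ell_{i,k}(x)$. Since $V\le1$, the result follows. $\square$

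## 6. Weighted empirical distribution functions

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$, let $\delta\in(0,1)$, and consider

$$Z:=\sup_{0\le t\le1}\sum_{k=1}^ng_k\,\frac{\mathbb 1_{X_k\le t}-t}{\sqrt{\max(t,\delta)}}.$$

This is Example 7.1 of [11] with Gaussian multipliers. The bound obtained there is $\mathbb E[(Z-\mathbb E[Z])_+^2]\le\frac n2\log(e/\delta)$. The logarithm comes from the envelope, and it can be removed as soon as $\delta\ge1/n$.

**Proposition 6.1.** *Set $v:=n(1+2/\sqrt{n\delta})$. Then $\operatorname{Var}(Z)\le v$ and, for any $x>0$,*

$$\mathbb P\big(Z>\mathbb E[Z]+\sqrt{2vx}+c_0x/\sqrt\delta\big)\le e^{-x}.$$

**Proof.** By right continuity we may restrict $t$ to the rationals. The functions involved are bounded by $\delta^{-1/2}$. If $F_n$ is the empirical distribution function, then

$$\frac1n\sum_{k=1}^n(\mathbb 1_{X_k\le t}-t)^2=(1-2t)F_n(t)+t^2\le\max(F_n(t),t).$$

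Hence $V\le n\sup_{\delta\le t\le1}F_n(t)/t$. The process $F_n(t)/t$ is a reverse martingale with mean $1$, and its variance at $t=\delta$ is at most $1/(n\delta)$. Doob's $\mathbb L^2$ inequality gives $\mathbb E[V]\le v$, and Corollary 3.1(iii) applies. $\square$

## 7. Intrinsic volumes of random linear images

Let $\mathcal V_j(L)$ denote the $j$th intrinsic volume of a nonempty compact convex set $L\subset\mathbb R^n$, and put $\mathbf g:=(g_1,\dots,g_n)$. It is known (see [20] and [14, Section 2]) that

$$\mathbb E\Big[\exp\sup_{t\in L}\Big(\langle t,\mathbf g\rangle-\frac{|t|^2}2\Big)\Big]=\sum_{j\ge0}\frac{\mathcal V_j(L)}{(2\pi)^{j/2}},\qquad\mathbb E\Big[\sup_{t\in L}\langle t,\mathbf g\rangle\Big]=\frac{\mathcal V_1(L)}{\sqrt{2\pi}}.\tag{7.1}$$

The sum is the Wills functional of $L/\sqrt{2\pi}$. Chevet [5] and McMullen [13] proved that $j!\,\mathcal V_j(L)$ is log-concave in $j$, which implies (1.3). Averaging usually destroys log-concavity, but here independence preserves it.

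**Proposition 7.1.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $R$ be an $n\times d$ random matrix with independent integrable rows $R_1,\dots,R_n$. Set $a_j:=j!\,\mathbb E[\mathcal V_j(RK)]$. Then for all $j\ge1$,*

$$a_j^2\ge a_{j-1}a_{j+1}\qquad\text{and}\qquad a_j\le a_1^j.$$

**Remark 7.2.** For a finite class, let $K$ be the simplex of probability vectors in $\mathbb R^{\mathcal F}$ and let $R_k=(\lambda f(X_k))_{f\in\mathcal F}$. Summing the bounds $a_j\le a_1^j$ in (7.1) gives a second proof of (2.1), without the terms $c(f)$. Alexandrov–Fenchel inequalities for other averages of mixed volumes appear in [4, 10].

**Proof of Proposition 7.1.** We write $\mathsf V$ for the mixed volume, $L[j]$ for $j$ copies of $L$, $B^m$ for the Euclidean unit ball of $\mathbb R^m$ and $\omega_m$ for its volume. The facts used below are in Schneider [17, Chapters 5 and 7].

Assume first that $R_k$ takes finitely many values $r_{k,1},\dots,r_{k,N_k}$, with probabilities $p_{k,i}>0$. Let $D:=\sum_kN_k$ and let $(e_{k,i})$ be the canonical basis of $\mathbb R^D$. Let $\tilde K$ be the image of $K$ under $x\mapsto(\langle r_{k,i},x\rangle)_{k,i}$. Define the boxes $P_k:=\sum_ip_{k,i}^{-1}[0,e_{k,i}]$ and, for $0\le j\le n$,

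$$b_j:=\mathsf V\big(\tilde K[j],B^D[n-j],P_1[N_1-1],\dots,P_n[N_n-1]\big).$$

The Alexandrov–Fenchel inequality gives $b_j^2\ge b_{j-1}b_{j+1}$ for $1\le j\le n-1$.

Expand the boxes by multilinearity. Any term with a repeated segment vanishes. Each remaining term omits exactly one index $i_k$ for each $k$, and its coefficient is proportional to $\prod_kp_{k,i_k}$. Moreover, for orthonormal vectors $u_1,\dots,u_{D-n}$,

$$\mathsf V(L_1,\dots,L_n,[0,u_1],\dots,[0,u_{D-n}])=\frac{n!}{D!}\,\mathsf V(\pi L_1,\dots,\pi L_n),$$

where $\pi$ is the projection onto their orthogonal complement and the last mixed volume is $n$-dimensional. In the term indexed by $(i_k)$, the set $\pi\tilde K$ is the value of $RK$ when $R_k=r_{k,i_k}$ for all $k$, and $\pi B^D=B^n$. So, for some $C>0$ not depending on $j$,

$$b_j=C\,\mathbb E\big[\mathsf V(RK[j],B^n[n-j])\big]=C\,\omega_{n-j}\binom nj^{-1}\mathbb E[\mathcal V_j(RK)]=\frac C{n!}\,\beta_{n-j}\,a_j,$$

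where $\beta_m:=m!\,\omega_m$. It follows that

$$a_j^2\ge\frac{\beta_{n-j+1}\beta_{n-j-1}}{\beta_{n-j}^2}\,a_{j-1}a_{j+1}.$$

Appending zero rows to $R$ increases $n$ and leaves every $a_j$ unchanged. Since $\omega_{m+1}/\omega_m\sim\sqrt{2\pi/m}$, the fraction tends to $1$ as $n\to\infty$. This proves the first inequality for all $j\ge1$.

In general, approximate each $R_k$ almost surely by finitely valued functions of $R_k$ with norm at most $|R_k|$. The corresponding images of $K$ lie in boxes with sides $|R_k|\operatorname{diam}K$. Their intrinsic volumes are thus bounded by $\prod_k(1+|R_k|\operatorname{diam}K)$, which is integrable by independence. Continuity of $\mathcal V_j$ and dominated convergence give the first inequality. The second follows because $a_0=1$, and $a_j=0$ forces $a_{j+1}=0$. $\square$

## 8. Proofs of the results of Sections 2 and 4

### 8.1. Proofs of Section 4

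**Proof of Lemma 4.2.** By induction it is enough to treat $n=2$. Let $\Psi\in\mathcal M$. For each $a\in\mathbb R^d$ the function $\Psi(a+\cdot)$ belongs to $\mathcal M$, so

$$\mathbb E[e^{\Psi(a+A_2)}]\le e^{\bar\Psi(a)},\qquad\text{where }\bar\Psi(a):=\mathbb E[\Psi(a+B_2)].$$

The function $\bar\Psi$ also belongs to $\mathcal M$. By independence,

$$\mathbb E[e^{\Psi(A_1+A_2)}]\le\mathbb E[e^{\bar\Psi(A_1)}]\le\exp\mathbb E[\bar\Psi(B_1)]=\exp\mathbb E[\Psi(B_1+B_2)].\qquad\square$$

**Proof of Lemma 4.3.** The convex functions $y\mapsto\mathbb E[h(y+\varepsilon g)-h(\varepsilon g)]$ vanish at $0$ and converge uniformly to $h$ as $\varepsilon\to0$. Their images under $Q$ then converge uniformly to $Qh$. We may therefore assume that $h$ is smooth, with $h'$ and $h''$ bounded.

Set $r(z):=zh'(z)-h(z)$. Convexity and $h(0)=0$ give $r\ge0$ and $r(0)=0$. The map $T(z):=z+h'(z)$ is an increasing diffeomorphism of $\mathbb R$, and

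$$Qh(T(z))-\frac{T(z)^2}2\le h(z)+\frac{h'(z)^2}2-\frac{T(z)^2}2=-r(z)-\frac{z^2}2.$$

The change of variables $y=T(z)$ yields

$$\mathbb E[e^{Qh(g)}]\le\mathbb E\big[e^{-r(g)}(1+h''(g))\big].\tag{8.1}$$

Define the nonnegative functions

$$J:=e^{-r}-1+r,\qquad q:=(1-e^{-r})h''.$$

Since $r'(z)=zh''(z)$, we have $J'(z)=zq(z)$, and $J(0)=0$. By Fubini's theorem and the bound $t\,\mathbb P(g>t)\le e^{-t^2/2}/\sqrt{2\pi}$ for $t\ge0$,

$$\mathbb E[J(g)]=\int_{\mathbb R}q(z)\,|z|\,\mathbb P(g>|z|)\,dz\le\mathbb E[q(g)].\tag{8.2}$$

Now $e^{-r}(1+h'')=1+h''-r+J-q$. Combining (8.1) and (8.2), we obtain

$$\mathbb E[e^{Qh(g)}]\le1+\mathbb E[h''(g)-gh'(g)]+\mathbb E[h(g)].$$

The middle term vanishes by Gaussian integration by parts. $\square$

**Proof of Lemma 4.5.** Put $\xi:=|g|$. Expanding $\phi$ in a power series, we see that it suffices to prove

$$\mathbb E[|h(g)|^j]\le\mathbb E[\xi^j]\,\mathbb E[h'(g)^2]\qquad\text{for all integers }j\ge2.$$

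Condition on the sign $\sigma$ of $g$, and set $H(y):=\int_0^y|h'(\sigma u)|\,du$ for $y\ge0$. This function is nondecreasing and $1$-Lipschitz, and $|h(\sigma y)|\le H(y)$. It is thus enough to show that

$$\mathbb E[H(\xi)^j]\le\mathbb E[\xi^j]\,\mathbb E[H(\xi)^2]\qquad\text{and}\qquad\mathbb E[H(\xi)^2]\le\mathbb E[H'(\xi)^2].\tag{8.3}$$

For $u\ge0$, let $\tau(u):=\mathbb P(\xi>u)$ and $b(u):=\inf\{y\ge0:H(y)>u\}\in[0,\infty]$. Then $\mathbb P(H(\xi)>u)=\tau(b(u))$. As $H$ is $1$-Lipschitz with $H(0)=0$, the function $b(u)-u$ is nonnegative and nondecreasing. Since $\tau$ is decreasing and log-concave, the ratio $\rho(u):=\tau(b(u))/\tau(u)$ is nonincreasing.

The measure $\nu(du):=2u\tau(u)\,du$ is a probability on $(0,\infty)$. Chebyshev's association inequality gives

$$\mathbb E[H(\xi)^j]=\int\frac j2u^{j-2}\rho(u)\,\nu(du)\le\int\frac j2u^{j-2}\,\nu(du)\int\rho\,d\nu=\mathbb E[\xi^j]\,\mathbb E[H(\xi)^2].$$

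For the second inequality in (8.3), Cauchy–Schwarz gives $H(y)^2\le y\int_0^yH'(u)^2du$. Hence

$$\mathbb E[H(\xi)^2]\le\int_0^\infty H'(u)^2\,\mathbb E[\xi\mathbb 1_{\xi>u}]\,du.$$

Finally, $\mathbb E[\xi\mathbb 1_{\xi>u}]=\sqrt{2/\pi}\,e^{-u^2/2}$ is the density of $\xi$. $\square$

**Proof of Proposition 4.6.** Let $\Psi\in\mathcal M$. Subtracting a constant, we may assume that $\Psi(0)=0$. For each claimed relation $A\lhd B$, we prove the stronger inequality

$$\mathbb E[e^{\Psi(A)}]\le1+\mathbb E[\Psi(B)].\tag{8.4}$$

Both sides of (8.4) are affine in the law of $W$. So we may take $W$ equal to a fixed vector $w$ in (i) and (ii), and uniform on $\{w,-w\}$ in (iii) and (iv).

*Case* (i). The function $h(y):=\Psi(yw)$ is convex and Lipschitz, with $h(0)=0$. For all reals $y$ and $z$ we have, coordinatewise,

$$yw-\tfrac12w^2\le zw+\tfrac12(y-z)^2\,\mathbf 1.$$

Hence $\Psi(yw-w^2/2)\le Qh(y)$, and (8.4) follows from Lemma 4.3.

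*Case* (ii). The function $h(y):=\Psi(\lambda yw)/\lambda$ is $1$-Lipschitz and vanishes at $0$. Let $y$ be a point where $h$ is differentiable, and let $p$ be a subgradient of $\Psi$ at $\lambda yw$. Then $h'(y)=\langle p,w\rangle$. Since $p$ is a probability vector,

$$\Psi(\lambda yw+\kappa(\lambda)w^2)\ge\lambda h(y)+\kappa(\lambda)\langle p,w^2\rangle\ge\lambda h(y)+\kappa(\lambda)h'(y)^2.$$

Thus (8.4) follows from Lemma 4.5.

*Case* (iii). Define $\theta(u):=u$ for $u\le0$ and $\theta(u):=\log(2-e^{-u})$ for $u\ge0$. This function is concave, with $0\le\theta'\le1$. For $u\ge0$,

$$\theta'(u)=\frac1{2e^u-1}\ge e^{-2u}\ge1-2u,$$

so $\theta(u)\ge u-u_+^2$ on $\mathbb R$. Moreover, $e^\theta$ is $1$-Lipschitz and $e^{\theta(u)}+e^{\theta(-u)}=2$.

Put $s:=\Psi(w)$ and $t:=\Psi(-w)$. By convexity, $s+t\ge0$. Let $u\mapsto\alpha u+\beta$ be the tangent to $\theta$ at $s$. As $\alpha\in[0,1]$ and $\Psi(0)=0$,

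$$\Psi(w-w_+^2)\le\Psi(\theta(w))\le\Psi(\alpha w)+\beta\le\alpha s+\beta=\theta(s).$$

The same holds with $-w$ and $t$. We conclude by noting that

$$e^{\theta(s)}+e^{\theta(t)}=2+e^{\theta(s)}-e^{\theta(-t)}\le2+s+t.$$

*Case* (iv). Put $s:=\Psi(\lambda w)$ and $t:=\Psi(-\lambda w)$, so that $s,t\in[-\lambda,\lambda]$ and $s+t\ge0$. Write $\chi(u):=2(\cosh u-1)=\phi(u)+\phi(-u)$.

If $p$ is a subgradient of $\Psi$ at $\lambda w$, then $s\le\lambda\langle p,w\rangle$, and so $\langle p,w_+^2\rangle\ge s_+^2/\lambda^2$. Since $\chi(u)/u^2$ increases on $(0,\infty)$,

$$\Psi(\lambda w+\chi(\lambda)w_+^2)\ge s+\chi(\lambda)s_+^2/\lambda^2\ge s+\chi(s_+).$$

The same holds with $-w$ and $t$. It remains to check that $\phi(s)+\phi(t)\le\chi(s_+)+\chi(t_+)$. If $s,t\ge0$, this follows from $\phi\le\chi$. Otherwise we may assume that $-s\le t<0$, and then $\phi(s)+\phi(t)\le\phi(s)+\phi(-s)=\chi(s)$. $\square$

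### 8.2. Proofs of Section 2

The case $\lambda=0$ is trivial, so let $\lambda>0$. By monotone convergence, it suffices to prove the inequalities for a finite class. We identify $\mathbb R^{\mathcal F}$ with $\mathbb R^d$ and set

$$W_k:=(f(X_k))_{f\in\mathcal F},\qquad\Psi(u):=\max_{f\in\mathcal F}\big(\lambda c(f)+u_f\big),$$

with $c$ as in Remark 2.6. Note that $\Psi\in\mathcal M$.

**Proof of Theorem 2.1.** Proposition 4.6(i), applied to $\lambda W_k$, and Lemma 4.2 give

$$\sum_{k=1}^n\Big(\lambda g_kW_k-\frac{\lambda^2}2W_k^2\Big)\lhd\sum_{k=1}^n\lambda g_kW_k.$$

Testing this relation on $\Psi$ gives (2.1). $\square$

**Proof of Theorem 2.3.** In the same way, Proposition 4.6(ii) and Lemma 4.2 give

$$\log\mathbb E[e^{\lambda Z}]\le\mathbb E\Big[\max_{f\in\mathcal F}\big(\lambda S(f)+\kappa(\lambda)V(f)\big)\Big]\le\lambda\,\mathbb E[Z]+\kappa(\lambda)\,\mathbb E[V],$$

which is (2.2).

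To prove exactness, fix $v>0$ and let $n\ge v$. Let $X_k=k$ with probability $v/n$, and $X_k=0$ otherwise. Let $\mathcal F$ consist of all functions on $\{0,\dots,n\}$ with $f(0)=0$ and $|f(k)|=1$ for $k\ge1$. Then $\mathbb E[V]=v$ and $Z=\sum_k|g_k|\mathbb 1_{X_k\ne0}$. Therefore

$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]=n\log\Big(1+\frac vn\big(\mathbb E[e^{\lambda|g|}]-1\big)\Big)-\lambda v\,\mathbb E[|g|],$$

which tends to $v\kappa(\lambda)$ as $n\to\infty$. $\square$

**Proof of Theorem 2.4.** The vectors $Y_kW_k$ are independent, symmetric and integrable. Proposition 4.6(iii), applied to $\lambda Y_kW_k$, and Lemma 4.2 give (2.3). In the bounded case, Proposition 4.6(iv) and Lemma 4.2 give

$$\log\mathbb E[e^{\lambda\tilde Z}]\le\mathbb E\Big[\max_{f\in\mathcal F}\big(\lambda\tilde S(f)+(\cosh\lambda-1)\tilde V(f)\big)\Big],$$

and (2.4) follows. $\square$
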